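\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\par\medskip}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\ch}{\mathcal{H}}
\allowdisplaybreaks

\title{Symmetric Private Information Retrieval on Graph-Based Systems with Message-Specific MDS Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study symmetric private information retrieval (SPIR) from $N$ non-colluding servers when each message, together with its own randomness, is stored on a hyperedge of servers with its own linear MDS code. If all messages are stored in the same way, with one $[N,M]$ code having $P=N-M$ parities, the capacity is known to be $P/N$. We show that the factor $P$ can be lost almost entirely without this uniformity. First, we give an SPIR scheme for every hypergraph and every choice of codes. Its rate is given by a linear program, and equals $P/(MP+1)$ when every message is spread over all servers. Second, we prove that this is exactly the best rate that linear schemes can guarantee on each hypergraph, over all fields, codes and numbers of messages. Third, we prove a converse for arbitrary schemes. Take any linear $[\nu,\nu-P]$ MDS code over $\F_{2^m}$ with $mP^3\le\nu^{1/3}$, and any regular $\nu$-uniform hypergraph. Suppose that on each hyperedge, every assignment of code coordinates to servers is used by at least $\nu^2$ messages. Then the capacity lies between $1/N$ and $(1+O(P/\log\nu))/N$. For $P=o(\log\nu)$ it is thus asymptotically $1/N$, the rate obtained with a single parity. Both converses also hold without database privacy. The second rests on the polynomial Freiman--Ruzsa theorem.
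\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user obtain one of several messages while hiding its index from each server. Symmetric PIR (SPIR) \cite{gertner} also hides the remaining messages from the user. Sun and Jafar determined both capacities for fully replicated storage \cite{sj_pir,sj_spir}. For storage with an $[N,M]$ maximum distance separable (MDS) code having $P=N-M$ parities, the PIR capacity tends to $P/N$ as the number of messages grows \cite{banawan,tajeddine}. The SPIR capacity is $P/N$ as well, when the randomness is coded like the messages \cite{wang}. Extensions to colluding and faulty servers remain an active subject \cite{freij,holzbaur,sun_disguise,sun_zhang}.

In graph-based systems, each message is held by only some of the servers \cite{raviv,sadeh,ge}. For replicated messages on an arbitrary hypergraph, the asymptotic PIR capacity is given by a linear program, whose converse is due to Jia and Jafar \cite{jia_jafar} and whose achievability is due to Jia and Jia \cite{jia_jia}. Meel and Ulukus \cite{meel,meel_journal} introduced SPIR on graphs with message-specific randomness, where each message has its own key, stored wherever the message is stored. They achieved the rate $1/N$ on every graph, and proved it optimal for paths and regular graphs. A replicated edge is a $[2,1]$ code with one parity. The results on coded storage suggest that $P$ parities should raise the rate to $P/N$.

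However, those results assume that all messages use one code, and that a given server holds the same coordinate of every codeword. The graph-based coding scheme of \cite{raviv} also ties each server to one coordinate. This is a global constraint on the storage. It fails when each message is placed on its own, as in \cite{meel}. Even with a single code, a server may then hold the first coordinate of one message and the last coordinate of another. For replication the distinction does not arise. To our knowledge, its effect on the capacity of coded storage has not been determined.

In this work, we let the code be message-specific too. We construct an SPIR scheme that works for all linear MDS codes on any hypergraph, and we express its rate by a linear program. We then show that, in the worst case over the codes, no linear scheme improves on this rate. For example, with $[2M,M]$ codes on $2M$ servers, the download of linear schemes rises from $2$ to $M+1/M$ symbols per desired symbol. Our main converse applies to all schemes, linear or not. It concerns a single long code with few parities, over a field of characteristic two and moderate size, whose coordinates are assigned to the servers in all possible orders by sufficiently many messages. In that setting, the rate $1/N$ of \cite{meel} is asymptotically the capacity on every regular uniform hypergraph. The proof uses the theorem of Gowers, Green, Manners and Tao \cite{ggmt} to extract a linear structure from arbitrary answers.

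\section{System Model}
Let $G=([N],\mathcal{E})$ be a hypergraph whose vertices are $N$ non-colluding servers. Each hyperedge $E\in\mathcal{E}$ carries a code dimension $M_E$, with $1\le M_E<|E|$.

There are $K\ge2$ messages. Message $k$ is assigned a hyperedge $E_k$ and a linear MDS code over $\F_q$ of dimension $M_k=M_{E_k}$. The code is described by vectors $g_{k,n}\in\F_q^{M_k}$, $n\in E_k$, any $M_k$ of which are linearly independent. Several messages may share a hyperedge. We call the field, the hyperedges $E_k$ and the codes a \emph{storage system} $\cs$ on $G$.

The message $W_k$ has $L$ symbols, grouped into stripes $W_{k,j}\in\F_q^{M_k}$, $j\in[L/M_k]$. Its message-specific randomness $R_k$ consists of further stripes $R_{k,i}\in\F_q^{M_k}$. All stripes are uniform and independent. Each server $n\in E_k$ stores
\begin{align}
g_{k,n}^\top W_{k,j}\quad\text{and}\quad g_{k,n}^\top R_{k,i},\qquad\text{for all } j \text{ and } i.
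\end{align}
The storage system is given. A scheme may choose $L$ and the lengths of the $R_k$.

The user has a desired index $\theta$ and private randomness $\cq$, which are independent of each other and of the stored data. If $\theta=k$, server $n$ receives a query $Q_n^{[k]}$ computed from $\cq$. It returns $A_n^{[k]}$, a fixed function of its query and its stored symbols. We call a scheme \emph{linear} if, for every query, this function is $\F_q$-linear in the stored symbols.

We use the three requirements of \cite{meel}. User privacy and reliability are
\begin{align}
Q_n^{[k]}&\sim Q_n^{[1]},\qquad n\in[N],\ k\in[K],\label{eq:user}\\
H(W_k|A_{1:N}^{[k]},\cq)&=0,\qquad k\in[K].\label{eq:rel}
\end{align}
Database privacy asks that any set of undesired messages remain hidden even if all other messages and their randomness are exposed. That is, for every $J\subseteq[K]\setminus\{k\}$,
\begin{align}
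I(W_J;A_{1:N}^{[k]},W_{[K]\setminus J},R_{[K]\setminus J},\cq)=0.\label{eq:db}
\end{align}

\paragraph*{Capacity $\mathscr{C}(\cs)$}
The rate of a scheme is $L/\sum_nH(A_n^{[k]})$, with entropy in $q$-ary units. By \eqref{eq:user}, it does not depend on $k$. The SPIR capacity $\mathscr{C}(\cs)$ is the supremum of the rates of schemes that satisfy \eqref{eq:user}--\eqref{eq:db}. A \emph{PIR scheme} is only required to satisfy \eqref{eq:user} and \eqref{eq:rel}, so every SPIR scheme is a PIR scheme.

\begin{remark}
The model of \cite{meel} is the case where $G$ is a simple graph, and each edge holds one message with the $[2,1]$ repetition code.
\end{remark}

\section{Main Results}
Let $D^*(G)$ be the minimum of $\sum_{n=1}^ND_n$ over all $D_n\in[0,1]$ and $w_E\ge0$ such that, for every $E\in\mathcal{E}$,
\begin{align}
\sum_{n\in E}D_n&\ge M_E+w_E,\label{eq:lp1}\\
\sum_{n\in E\setminus I}\min(D_n,w_E)&\ge1,\qquad\text{for all } I\subseteq E \text{ with } |I|=M_E.\label{eq:lp2}
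\end{align}
Introducing a variable for each minimum turns this into a linear program. The point $D_n=w_E=1$ is feasible, so $D^*(G)\le N$.

\begin{theorem}\label{thm:ach}
For every storage system $\cs$ on $G$, there is a linear SPIR scheme of rate at least $1/D^*(G)$. In particular,
\begin{align}
\mathscr{C}(\cs)\ge\frac{1}{D^*(G)}\ge\frac1N.
\end{align}
\end{theorem}
The scheme is constructed in Section~\ref{sec:ach}.

\begin{theorem}\label{thm:lin}
For every $G$, every $\epsilon>0$ and every sufficiently large prime power $q$, there is a storage system on $G$ over $\F_q$ in which every linear PIR scheme has rate at most $1/D^*(G)+\epsilon$.
\end{theorem}
Hence, the infimum over all storage systems on $G$ of the capacity of linear schemes is exactly $1/D^*(G)$, for both PIR and SPIR.

The next theorem places no restriction on the scheme. Given a code of length $\nu$ and a hyperedge $E$ of size $\nu$, an \emph{order} is a bijection $\pi:E\to[\nu]$. A message uses the order $\pi$ if each server $n\in E$ stores coordinate $\pi(n)$ of its codewords. Logarithms are to base $2$.

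\begin{theorem}\label{thm:gen}
There is an absolute constant $c$ with the following property. Take any linear $[\nu,\nu-P]$ MDS code over $\F_{2^m}$, with $1\le P<\nu$ and $mP^3\le\nu^{1/3}$. Let $E$ be a hyperedge on which each of the $\nu!$ orders of this code is used by at least $\nu^2$ messages. Then every PIR scheme satisfies
\begin{align}
\sum_{n\in E}H(A_n^{[k]})\ge\frac{\nu L}{1+cP/\log\nu}.\label{eq:gen}
\end{align}
Consequently, if $G$ is regular and $\nu$-uniform, and the hypothesis holds on every hyperedge, then
\begin{align}
\frac1N\le\mathscr{C}(\cs)\le\frac1N\left(1+\frac{cP}{\log\nu}\right).\label{eq:gencap}
\end{align}
\end{theorem}
Theorems~\ref{thm:lin} and~\ref{thm:gen} are proved in Section~\ref{sec:conv}.

\begin{remark}
Let $G$ be regular and $\nu$-uniform, with $M_E=M$ and $P=\nu-M$. Then \eqref{eq:lp2} forces $w_E\ge1/P$, and the point $D_n=(M+1/P)/\nu$, $w_E=1/P$ is feasible. Summing \eqref{eq:lp1} over the hyperedges shows that it is optimal, so
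\begin{align}
\frac{1}{D^*(G)}=\frac{\nu}{N}\cdot\frac{P}{MP+1}.
\end{align}
When $\nu=N$, the user downloads $MP+1=N+(M-1)(P-1)$ symbols for every $P$ desired symbols, instead of $N$. The excess $(M-1)(P-1)$ is the number of free parameters of an MDS code, up to scaling of its coordinates.
\end{remark}

\begin{remark}
If all $M_E=1$, the program is equivalent to the one with constraints $\sum_{n\in E\setminus\{i\}}D_n\ge1$, $i\in E$. This is the program of \cite{jia_jafar,jia_jia} for replicated storage without collusion. On a connected graph its value is $N$, as in \cite{meel}.
\end{remark}

\begin{remark}
For $P=o(\log\nu)$, \eqref{eq:gencap} gives $\mathscr{C}(\cs)=(1+o(1))/N$ as $\nu\to\infty$. This covers Reed--Solomon codes with any fixed number of parities, over the smallest binary extension field that admits them. If every message picks its hyperedge and its order independently and uniformly at random, the hypothesis on the orders holds with probability tending to $1$ as $K\to\infty$.
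\end{remark}

\begin{remark}
Both converses use very many messages. Theorem~\ref{thm:gen} is informative only for long codes, and it matches Theorem~\ref{thm:ach} only asymptotically, when $P=o(\log\nu)$. We do not know whether Theorem~\ref{thm:lin} holds for nonlinear schemes for all parameters.
\end{remark}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}
In \cite{raviv,meel}, the undesired messages cancel in a sum of the answers. In our scheme, the user multiplies the answer of server $n$ by a matrix $V_n$ before summing. The difficulty is that one choice of matrices must suit all the codes.

We work over a finite extension $\F$ of $\F_q$. This does not change the storage, since $[\F:\F_q]$ stripes over $\F_q$ form one stripe over $\F$. In this section, lengths are counted in symbols of $\F$. Given matrices $V_n\in\F^{L\times d_n}$, define
\begin{align}
\Phi_k(u)=\sum_{n\in E_k}V_nu_n\otimes g_{k,n}\in\F^L\otimes\F^{M_k},\qquad u=(u_n)_{n\in E_k},\ u_n\in\F^{d_n}.
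\end{align}
Let $\cn_k=\ker\Phi_k$, and let $\cn_{k,n}=\{u_n:u\in\cn_k\}$. If $u\in\cn_k$ and every server $n\in E_k$ multiplies its symbol of a stripe by $u_n$, then that stripe cancels in the user's sum.

\begin{lemma}\label{lem:dec}
There are an integer $L$ divisible by every $M_E$, integers $d_n$ with $\sum_nd_n=D^*(G)L$, a finite extension $\F$, and matrices $V_n$, such that
\begin{align}
\sum_{n\in E_k}V_n\cn_{k,n}=\F^L,\qquad k\in[K].\label{eq:span}
\end{align}
\end{lemma}
\begin{Proof}
Take a rational optimal solution of the program. Lower each $w_E$ to the least value allowed by \eqref{eq:lp2}, which is rational. Choose $L$ so that all $d_n=LD_n$, $Lw_E$ and $L/M_E$ are integers.

We first construct matrices over $\F_q$ for one message $k$, and drop $k$ from the notation. Let $w=Lw_E$. For $t\in[w]$, put $E^t=\{n\in E:d_n\ge t\}$ and $\delta_t=|E^t|-M$. The left side of \eqref{eq:lp2} is smallest when $I$ holds the $M$ largest $D_n$, and it then equals $\frac1L\sum_t\max(\delta_t,0)$. Since $\delta_t$ is non-increasing and $w_E$ is least,
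\begin{align}
\delta_t\ge1\ \text{ for all } t\in[w],\qquad\sum_{t=1}^w\delta_t=L,\qquad\text{and hence } w\le L.
\end{align}
Split $\F_q^L=\bigoplus_t\F_q^{\delta_t}$. Let $h_{t,n}\in\F_q^{\delta_t}$, $n\in E^t$, be the columns of a parity-check matrix of the code restricted to $E^t$. For $n\in E^t$, let column $t$ of $V_n$ be $h_{t,n}$. These vectors span $\F_q^L$, and $\sum_{n\in E^t}h_{t,n}\otimes g_n=0$. Thus, \eqref{eq:span} holds for any choice of the remaining columns. Server $n$ has $d_n-a_n$ remaining columns, where $a_n=\min(d_n,w)$.

We claim that the remaining columns can be chosen to make $\Phi$ surjective. We use Rado's theorem \cite{rado}: for subspaces $Z_0,Z_1,\ldots,Z_s$ of a vector space,
\begin{align}
\max_{z_i\in Z_i}\dim\big(Z_0+\langle z_1,\ldots,z_s\rangle\big)=\min_{J\subseteq[s]}\Big(\dim\Big(Z_0+\sum_{i\in J}Z_i\Big)+s-|J|\Big).
\end{align}
Take $Z_0$ to be the span of all $h_{t,n}\otimes g_n$, and take one subspace $\F_q^L\otimes g_n$ for each remaining column of $V_n$. It suffices to show that, for every $B\subseteq E$,
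\begin{align}
\dim\big(Z_0+\F_q^L\otimes\langle g_n:n\in B\rangle\big)+\sum_{n\in E\setminus B}(d_n-a_n)\ge ML.\label{eq:rado}
\end{align}
This is clear if $b=|B|\ge M$. Otherwise, let $\bar g_n$ be the image of $g_n$ modulo $\langle g_{n'}:n'\in B\rangle$. Among the servers of $E^t\setminus B$, any $\delta_t$ of the $h_{t,n}$ are independent, and so are any $M-b$ of the $\bar g_n$. It follows that any $\delta_t+M-b-1=|E^t|-b-1$ of the tensors $h_{t,n}\otimes\bar g_n$ are independent. Indeed, each one is isolated by a product of two functionals, which annihilate $\delta_t-1$ and $M-b-1$ of the others, respectively. Different values of $t$ use different summands of $\F_q^L$, and $\sum_t|E^t|=\sum_{n\in E}a_n$. Hence, the left side of \eqref{eq:rado} is at least
\begin{align}
bL+\sum_{t=1}^w(|E^t|-b-1)+\sum_{n\in E\setminus B}(d_n-a_n)=\sum_{n\in E}d_n-w+\sum_{n\in B}\big(L-\max(d_n,w)\big).
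\end{align}
By \eqref{eq:lp1} and $d_n,w\le L$, this is at least $ML$. The claim follows.

Now regard the entries of the $V_n$ as variables. At the point just constructed, some $ML\times ML$ minor of $\Phi$ is nonzero. Cramer's rule therefore gives a list of vectors $u$, polynomial in the variables, that lie in $\ker\Phi$ identically and form a basis of it at that point. Since \eqref{eq:span} holds there, some $L\times L$ determinant formed from the vectors $V_nu_n$ is a nonzero polynomial. Wherever it does not vanish, \eqref{eq:span} holds for $k$. The product of these $K$ polynomials is nonzero at some point over a sufficiently large $\F$.
\end{Proof}

Fix the matrices of Lemma~\ref{lem:dec}, and suppose $\theta=k$. Let $I\subseteq E_k$ have at most $M_k$ elements. The vectors $g_{k,n}$, $n\in I$, are independent. So, for $u\in\cn_k$, each $V_nu_n$ with $n\in I$ is a linear combination of the $V_{n'}u_{n'}$ with $n'\notin I$. Therefore,
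\begin{align}
\sum_{n\in E_k\setminus I}V_n\cn_{k,n}=\F^L.\label{eq:span2}
\end{align}
We can now pick a basis of $\F^L$ greedily from the spaces $V_n\cn_{k,n}$, taking at most $L/M_k$ vectors from each server. Until the basis is complete, fewer than $M_k$ servers have reached this limit, and by \eqref{eq:span2} another server offers a new independent vector.

List the basis server by server, and deal it cyclically to the $L/M_k$ stripes. Each stripe $j$ receives $M_k$ vectors, from distinct servers. Write the vector that it receives from server $n$ as $V_nz_n^j$, with $z_n^j\in\cn_{k,n}$. Put $z_n^j=0$ if there is no such vector.

For every message $\ell$ and stripe $j$, the user draws $u^{\ell,j}$ uniformly and independently from $\cn_\ell$. Server $n\in E_\ell$ is sent
\begin{align}
v_n^{\ell,j}=\begin{cases}u_n^{\ell,j},&\ell\ne k,\\ u_n^{k,j}+z_n^j,&\ell=k.\end{cases}
\end{align}
Let $(\beta^{\ell,i})_i$ be a fixed basis of $\cn_\ell$, and let $R_\ell$ have one stripe for each basis vector. Server $n$ answers with the $d_n$ symbols
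\begin{align}
A_n^{[k]}=\sum_{\ell:\,n\in E_\ell}\Big(\sum_j(g_{\ell,n}^\top W_{\ell,j})\,v_n^{\ell,j}+\sum_i(g_{\ell,n}^\top R_{\ell,i})\,\beta_n^{\ell,i}\Big).
\end{align}
Since all $u^{\ell,j}$ and $\beta^{\ell,i}$ lie in $\cn_\ell$,
\begin{align}
\sum_{n=1}^NV_nA_n^{[k]}=\sum_j\sum_{n\in E_k}(g_{k,n}^\top W_{k,j})\,V_nz_n^j.
\end{align}
The nonzero vectors $V_nz_n^j$ form a basis. The user thus obtains $M_k$ distinct coded symbols of every stripe of $W_k$, which proves \eqref{eq:rel}.

For every $k$, the vectors $v_n^{\ell,j}$ seen by server $n$ are independent and uniform on the spaces $\cn_{\ell,n}$, because $z_n^j\in\cn_{k,n}$. This proves \eqref{eq:user}.

For $\ell\ne k$, write $u^{\ell,j}=\sum_i\lambda^\ell_{j,i}\beta^{\ell,i}$. Given $\cq$, the answers depend on $(W_\ell,R_\ell)$ only through the stripes $R_{\ell,i}+\sum_j\lambda^\ell_{j,i}W_{\ell,j}$. For $\ell\in J$, these stripes are jointly uniform and independent of $(W_{[K]},R_{[K]\setminus J},\cq)$. This proves \eqref{eq:db}.

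\paragraph*{Rate} The user downloads $\sum_nd_n=D^*(G)L$ symbols and recovers $L$ symbols. This completes the proof.

\begin{example}
For replication on a graph, take $L=1$ and $V_n=1$. Then $\cn_k$ is spanned by $(1,-1)$, and we recover the scheme of \cite{meel}.
\end{example}

\begin{example}
Let $G$ have the single hyperedge $[N]$, with $N=M+P$. Let $V_1,\ldots,V_P$ be the unit vectors of $\F_q^P$, let $V_{P+1}$ be the all-ones vector, and let the other $M-1$ matrices be the $P\times P$ identity. By row operations, every $[N,M]$ MDS code has a parity-check matrix whose first $P+1$ columns are nonzero multiples of $V_1,\ldots,V_{P+1}$. Writing its columns as $V_nu_n$ gives $u\in\cn_k$, so \eqref{eq:span} holds. With $M$ parallel copies, which make $L$ divisible by $M$, we obtain the rate $P/(MP+1)$. For $[4,2]$ codes this is $2/5$, compared with $1/2$ for a common code.
\end{example}

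\section{Proofs of Theorems \ref{thm:lin} and \ref{thm:gen}}\label{sec:conv}
Fixing the values of the randomness, or of some messages, turns a PIR scheme into a PIR scheme for the remaining messages, with the same queries. On average over the fixed values, it does not increase any $H(A_n|Q_n)$. For a linear scheme, we may fix the values to zero. Hence, we assume that the servers hold no randomness. For the same reason, both theorems remain valid if the servers share any other randomness that is independent of the messages.

We take $\theta$ to be random and omit the superscript $[\theta]$. By \eqref{eq:user}, each $Q_n$ is independent of $\theta$. As in other converses for many messages, e.g., \cite{jia_jafar}, this lets us average over $\theta$ any quantity that involves only one server.

\subsection{Proof of Theorem \ref{thm:lin}}
We compare codes that differ in one entry of their generator matrices. This step is modeled on Flanders' argument for spaces of matrices of bounded rank \cite{flanders}.

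Fix a large integer $r$. For each hyperedge $E$, with $M=M_E$, choose $r$-element sets $\Gamma_{n,j}\subseteq\F_q$, for $n\in E$ and $j\in[M]$, such that every choice of vectors $g_n\in\prod_j\Gamma_{n,j}$ gives an MDS code. This asks for the non-vanishing of a nonzero polynomial whose degree does not depend on $q$, so it is possible for all large $q$. Store $r$ messages on $E$ with each of these codes.

The messages on $E$ form a grid of side $r$. A line in direction $(n,j)$ consists of $r$ messages whose codes differ only in entry $j$ of $g_n$. A line in direction $0$ consists of the $r$ messages with one code.

Consider a linear PIR scheme. Given $Q_n$, let $d_n$ be the rank of the linear map computed by server $n$, so that $H(A_n|Q_n)=\Ex d_n$. We may assume $\sum_n\Ex d_n\le NL$, since otherwise the rate is below $1/N$. Let $F_{n,\ell}$ be the space of answers of server $n$ obtained when all messages other than $W_\ell$ are zero. For a message $k$ on $E$ and a direction $x$, define
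\begin{align}
e_n(k,x)=\dim F_{n,k}-\dim\Big(F_{n,k}\cap\sum_{\ell}F_{n,\ell}\Big),
\end{align}
where $\ell$ runs over the other messages on the line through $k$ in direction $x$. If we add the spaces $F_{n,k}$ of a line one at a time, the dimension grows by at least $e_n(k,x)$ at step $k$. So these numbers sum to at most $d_n$ along each line. They depend only on $Q_n$. Hence, for $\theta$ uniform over the messages on $E$,
\begin{align}
\Ex\,e_n(\theta,x)\le\frac{\Ex d_n}{r}.\label{eq:cover}
\end{align}

Now fix $\theta=k$ and the queries. By \eqref{eq:rel} and linearity, there are matrices $V_n$ with $\sum_nV_nA_n=W_k$. Varying only $W_k$ gives
\begin{align}
\sum_{n\in E}V_nF_{n,k}=\F_q^L.\label{eq:full}
\end{align}
Let $\ell\ne k$ be a message on $E$. Server $n$ multiplies its symbol of a given stripe of $W_\ell$ by some vector $u_n$, and this stripe cancels in the user's sum. Thus,
\begin{align}
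\sum_{n\in E}V_nu_n\otimes g_{\ell,n}=0.\label{eq:cancel}
\end{align}
As the stripe varies, the vectors $u_n$ span $F_{n,\ell}$.

Let $U_n$ be the image under $V_n$ of the answer space of server $n$, so that $\dim U_n\le\min(d_n,L)$. Define
\begin{align}
\Phi:\bigoplus_{n\in E}U_n\to\F_q^L\otimes\F_q^M,\qquad\Phi(y)=\sum_{n\in E}y_n\otimes g_{k,n},
\end{align}
and put $w=\dim\ker\Phi$.

First, let $\ell$ lie on the line through $k$ in direction $(n,j)$. Then $g_{\ell,n}=g_{k,n}+\lambda\mathbf{e}_j$ with $\lambda\neq0$, where $\mathbf{e}_j$ is a unit vector, and the other vectors agree. By \eqref{eq:cancel}, the image of $\Phi$ contains $V_nF_{n,\ell}\otimes\mathbf{e}_j$. Together with \eqref{eq:full}, this shows that $\{v:v\otimes\mathbf{e}_j\in\operatorname{im}\Phi\}$ has codimension at most $\sum_ne_n(k,(n,j))$ in $\F_q^L$. Summing over $j$ bounds the rank of $\Phi$ from below, and gives
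\begin{align}
\sum_{n\in E}\min(d_n,L)\ge w+ML-\sum_{n\in E}\sum_{j=1}^Me_n(k,(n,j)).\label{eq:c1}
\end{align}

Next, let $U_n'$ be the projection of $\ker\Phi$ to $U_n$. If $\ell$ lies on the line through $k$ in direction $0$, then \eqref{eq:cancel} gives $V_nF_{n,\ell}\subseteq U_n'$. By \eqref{eq:full}, $\sum_nU_n'$ has codimension at most $\sum_ne_n(k,0)$. As in \eqref{eq:span2}, omitting any $M$ servers does not change this sum. Therefore, for every $I\subseteq E$ with $|I|=M$,
\begin{align}
\sum_{n\in E\setminus I}\min(d_n,L,w)\ge L-\sum_{n\in E}e_n(k,0).\label{eq:c2}
\end{align}

Put $D_n=\Ex\min(d_n,L)/L$ and $w_E=\Ex w/L$. By \eqref{eq:user}, $D_n$ does not depend on $E$. Take expectations in \eqref{eq:c1} and \eqref{eq:c2}, and use \eqref{eq:cover} and the concavity of the minimum. We find that \eqref{eq:lp1} and \eqref{eq:lp2} hold up to an additive error of at most $N^2/r$. All variables lie in $[0,N]$. By compactness, the minimum of the program with this error tends to $D^*(G)$ as $r\to\infty$. Since the rate is at most $1/\sum_nD_n$, the theorem follows.

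\subsection{Proof of Theorem \ref{thm:gen}}
Summing \eqref{eq:gen} over the hyperedges gives the upper bound in \eqref{eq:gencap}, and Theorem~\ref{thm:ach} gives the lower bound. It remains to prove \eqref{eq:gen}.

The proof has three parts. We first show that the answers of a group of servers reveal about $L$ symbols on the partial syndromes of a few randomly chosen orders. We then show that a linear structure of small dimension cannot be adapted to a random order at many servers. Finally, we find a group of servers whose answers determine the partial syndromes approximately up to a subgroup, and we apply the first two parts to it.

We fix all other messages, so that only $E$ remains, with exactly $\nu^2$ messages per order. We may assume that $\nu$ exceeds any given absolute constant, because the left side of \eqref{eq:gen} is always at least $L$. From now on, entropies and $L$ are measured in bits. Put $D_n=H(A_n|Q_n)/L$. We may assume $\sum_nD_n\le\nu$.

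Let $\theta$ be uniform over the messages, let $W=W_\theta$, and let $\pi_0$ be the order of $W$. All information quantities are conditioned on $(\theta,\cq)$, which we suppress. Let $X_{n,\pi}$ denote the symbols at server $n$ of all messages with order $\pi$. Let $Y_{n,\pi}$ denote the same with the symbols of $W$ removed, and let $Y_n=(Y_{n,\pi})_\pi$. Sets used as subscripts denote tuples, and a bar denotes a complement.

Let $h_1,\ldots,h_\nu\in\F_q^P$ be the columns of a parity-check matrix of the code. Any $P$ of them are independent. Let $\cg_\pi$ be a direct sum of copies of $\F_q^P$, one for each undesired stripe with order $\pi$, and let $\cg=\bigoplus_\pi\cg_\pi$. Let $T_n$ be the linear map that multiplies each symbol of $Y_{n,\pi}$ by $h_{\pi(n)}$. The \emph{partial syndrome} of a set $B\subseteq E$ is
\begin{align}
\sigma_B=\sum_{n\in B}T_nY_n\in\cg.
\end{align}
We only use sets with $P\le|B|\le\nu-P$. For these, the MDS property gives the following facts.
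\begin{itemize}
\item The contents of the servers in $B$ are independent and uniform. The same holds for $\bar B$.
\item The variable $\sigma_B$ is uniform on $\cg$ and independent of $W$.
\item For each $\pi$, we have $\sigma_{B,\pi}=-\sigma_{\bar B,\pi}$. Given this value, $Y_{B,\pi}$ and $Y_{\bar B,\pi}$ are independent.
\end{itemize}
For a set $\cj$ of orders, define
\begin{align}
\iota_B(\cj)=I(\sigma_{B,\cj};A_B|\sigma_{B,\bar\cj},W),\qquad\psi(B)=I(\sigma_B;A_B|W).
\end{align}
Since $\iota_B(\cj)=\psi(B)-I(\sigma_{B,\bar\cj};A_B|W)$, it is non-decreasing in $\cj$.

\begin{lemma}\label{lem:info}
Suppose $D_n\le\tau$ for all $n\in B$. Let $\cj=\{\pi_1,\ldots,\pi_t\}$, where the $\pi_i$ are uniform orders, independent of each other and of everything else. Then $\psi(B)\le P\tau L$, and
\begin{align}
\Ex\,\iota_B(\cj)\ge\Big(1-\frac1\nu-\frac{P\tau}{t+1}\Big)L.\label{eq:info}
\end{align}
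\end{lemma}
\begin{Proof}
Let $Z$ consist of the symbols in $\bar B$ of the messages whose order is not $\pi_0$. The answers $A_{\bar B}$ are determined by $(W,Y_{\bar B,\pi_0},Z)$. Thus, by \eqref{eq:rel},
\begin{align}
L&=I(W;A_{\bar B}|Z)+I(W;A_B|A_{\bar B},Z)\\
&\le I(W;A_{\bar B}|Z)+I(W;A_B|Z)+I(Y_{\bar B,\pi_0};A_B|W,Z).\label{eq:three}
\end{align}
By the third fact above, the last term is $\iota_B(\{\pi_0\})$. The first two terms can only increase if we condition on all messages whose order is not $\pi_0$, since these are independent of $W$ and determine $Z$. By the first fact, their sum is then at most
\begin{align}
\sum_{n\in E}I(W;A_n|X_{n,\overline{\{\pi_0\}}}).
\end{align}
For a fixed query and a fixed order $\pi$, the quantities $I(W_k;A_n|X_{n,\overline{\{\pi\}}})$ sum to at most the entropy of $A_n$ over the $\nu^2$ independent messages with order $\pi$. Since $Q_n$ is independent of $\theta$, term $n$ above is at most $D_nL/\nu^2$. Hence, \eqref{eq:three} gives
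\begin{align}
\iota_B(\{\pi_0\})\ge(1-1/\nu)L.\label{eq:own}
\end{align}

Next, fix $B_0\subseteq B$ with $|B_0|=P$. For disjoint sets of orders $\mathcal{A}$ and $\mathcal{B}$ with $\pi_0\in\mathcal{A}$, we have
\begin{align}
I(\sigma_{B,\mathcal{A}};A_B|\sigma_{B,\mathcal{B}},W)
&\le I(\sigma_{B,\mathcal{A}};A_B|Y_{B\setminus B_0},Y_{B_0,\mathcal{B}},W)\label{eq:s1}\\
&=\sum_{n\in B_0}I(Y_{n,\mathcal{A}};A_n|Y_{n,\mathcal{B}},W)\label{eq:s2}\\
&\le\sum_{n\in B_0}I(X_{n,\mathcal{A}};A_n|X_{n,\mathcal{B}}).\label{eq:s3}
\end{align}
Here, \eqref{eq:s1} holds because the new conditioning determines the old one and is independent of $\sigma_{B,\mathcal{A}}$. Given $Y_{B\setminus B_0}$, the variables $\sigma_{B,\mathcal{A}}$ and $Y_{B_0,\mathcal{A}}$ determine each other, so \eqref{eq:s2} follows from the independence of the servers. Finally, \eqref{eq:s3} is the chain rule. Taking $\mathcal{A}$ to be the set of all orders gives $\psi(B)\le P\tau L$.

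Let $\cj^+=\cj\cup\{\pi_0\}$. If $\pi_0\in\cj$, then $\iota_B(\cj)=\iota_B(\cj^+)$. Otherwise, \eqref{eq:s3} with $\mathcal{A}=\{\pi_0\}$ and $\mathcal{B}=\overline{\cj^+}$ gives
\begin{align}
\iota_B(\cj^+)-\iota_B(\cj)=I(\sigma_{B,\pi_0};A_B|\sigma_{B,\overline{\cj^+}},W)\le\sum_{n\in B_0}I(X_{n,\pi_0};A_n|X_{n,\overline{\cj^+}}).
\end{align}
For a fixed query, the quantities $I(X_{n,\pi};A_n|X_{n,\overline{\cj^+}})$, $\pi\in\cj^+$, sum to at most the entropy of $A_n$. The orders $\pi_0,\ldots,\pi_t$ are exchangeable and independent of $Q_n$. Hence, $\Ex[\iota_B(\cj^+)-\iota_B(\cj)]\le P\tau L/(t+1)$. Combining this with \eqref{eq:own} and monotonicity proves \eqref{eq:info}.
\end{Proof}

We now view $\cg$ as a vector space over $\F_2$. If $\Xi$ is a space of $\F_2$-linear functionals on $\cg$, we write $\Xi|_\pi$ and $\Xi|_\cj$ for the spaces of their restrictions to $\cg_\pi$ and $\cg_\cj$. Dimensions without a subscript are over $\F_2$.

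\begin{lemma}\label{lem:alg}
Let $\Xi$ be such a space, and let $\Xi_n=\{\xi\in\Xi:\xi\circ T_n=0\}$. For a uniform order $\pi$,
\begin{align}
\Ex_\pi\sum_{n\in B}\dim\Xi_n|_\pi\le mP^3\dim\Xi.
\end{align}
\end{lemma}
\begin{Proof}
Label the servers of $B$ as $1,\ldots,|B|$. Let $\ch_0$ be the $\F_q$-space of all $\F_2$-linear maps $\Xi\to\F_q^P$, so that $\dim_{\F_q}\ch_0=P\dim\Xi$. Define
\begin{align}
\ch_n=\{\varphi\in\ch_{n-1}:h_{\pi(n)}^\top\varphi(\xi)=0\text{ for all }\xi\in\Xi_n\}.
\end{align}
Let $\ch_n'$ be the $\F_q$-space of restrictions to $\Xi_n$ of the maps in $\ch_{n-1}$. It depends only on $\pi(1),\ldots,\pi(n-1)$.

The drop in $\F_q$-dimension from $\ch_{n-1}$ to $\ch_n$ is the rank of $\varphi\mapsto h_{\pi(n)}^\top\varphi$ on $\ch_n'$. For any $P$ distinct columns $h_i$, the corresponding ranks sum to at least $\dim_{\F_q}\ch_n'$, because the columns form a basis. Given its predecessors, $\pi(n)$ is uniform over at least $P$ values. So the expected drop is at least $\frac1P\dim_{\F_q}\ch_n'$. Summing over $n$,
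\begin{align}
\Ex_\pi\sum_{n\in B}\dim_{\F_q}\ch_n'\le P^2\dim\Xi.\label{eq:drop}
\end{align}

For each $\pi$, the restriction of $\xi\in\Xi$ to $\cg_\pi$ has the form $(z_j)_j\mapsto\sum_j\operatorname{Tr}(z_j^\top\varphi_j(\xi))$. Here, $j$ runs over the stripes, $\operatorname{Tr}$ is the trace to $\F_2$, and $\varphi_j\in\ch_0$. If $\xi\in\Xi_n$, then $\xi\circ T_n=0$ gives $h_{\pi(n)}^\top\varphi_j(\xi)=0$. Thus, every $\varphi_j$ lies in every $\ch_n$. It follows that any $\xi\in\Xi_n$ annihilated by a basis of $\ch_n'$ vanishes on $\cg_\pi$. Each basis element imposes at most $mP$ conditions over $\F_2$. Hence, $\dim\Xi_n|_\pi\le mP\dim_{\F_q}\ch_n'$, and \eqref{eq:drop} completes the proof.
\end{Proof}

For independent random variables $Z,Z'$ in a finite vector space over $\F_2$, the entropic Ruzsa distance is
\begin{align}
d[Z;Z']=H(Z+Z')-\tfrac12H(Z)-\tfrac12H(Z')\ge0.
\end{align}
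We use the polynomial Freiman--Ruzsa theorem in the following form.

\begin{lemma}[{\cite[Theorem 1.8]{ggmt}}]\label{lem:pfr}
For any such $Z$ and $Z'$, there is a subgroup $\ck$ such that $d[Z;U]+d[Z';U]\le11\,d[Z;Z']$, where $U$ is uniform on $\ck$ and independent of $Z,Z'$.
\end{lemma}

We now prove \eqref{eq:gen}. Put $t=\lfloor\frac14\log\nu\rfloor$ and $b=\lceil\sqrt\nu\,\rceil$. Consider the $2^tb\le2\nu^{3/4}$ servers with the smallest $D_n$, and let $\tau$ be the largest $D_n$ among them. Divide them into $2^t$ sets of size $b$. Make these sets the leaves of a binary tree of depth $t$, and identify each node with the union of the leaves below it. For large $\nu$, every node has size between $P$ and $\nu-P$.

By Lemma~\ref{lem:info}, the mean of $\psi$ over the leaves is at most $P\tau L$. At the root, $\psi\ge0$. So the mean drops by at most $P\tau L/t$ between some two consecutive levels. Hence, there are siblings $B,B'$ with
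\begin{align}
\tfrac12\psi(B)+\tfrac12\psi(B')-\psi(B\cup B')\le\frac{P\tau L}{t}.\label{eq:flat}
\end{align}

Let $\omega$ denote a value of $(\theta,\cq,W,A_B,A_{B'})$. Given $\omega$, the variables $Y_n$, $n\in B\cup B'$, remain independent, since each answer constrains only one of them. Moreover, $\sigma_{B\cup B'}=\sigma_B+\sigma_{B'}$. Thus, the left side of \eqref{eq:flat} is the mean over $\omega$ of the Ruzsa distance between the conditional laws of $\sigma_B$ and $\sigma_{B'}$.

Apply Lemma~\ref{lem:pfr} for each $\omega$. Writing $\sigma$ for $\sigma_B$ given $\omega$, we obtain a subgroup $\ck\subseteq\cg$, depending on $\omega$, such that $\Delta=d[\sigma;U]$ satisfies
\begin{align}
\Ex\Delta\le\frac{11P\tau L}{t}.\label{eq:delta}
\end{align}
Fix $\omega$ for the moment, and take all entropies under the conditional law. Since $H(\sigma+U)=H(U)+H(\sigma\bmod\ck)$,
\begin{align}
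2\Delta=H(\sigma\bmod\ck)+\big(H(\sigma+U)-H(\sigma)\big),\label{eq:split}
\end{align}
and both terms are non-negative. Let $\Xi$ be the space of functionals that vanish on $\ck$, and let $\Xi_n$ be as in Lemma~\ref{lem:alg}. We derive three estimates from \eqref{eq:split}.

First, $H(U)\ge H(\sigma+U)-2\Delta\ge H(\sigma)-2\Delta$, so
\begin{align}
\dim\Xi\le\log|\cg|-H(\sigma)+2\Delta.\label{eq:e1}
\end{align}

Second, let $n\in B$, and let $\mathcal{Y}_n$ be the space in which $Y_n$ takes values. The summands of $\sigma$ are independent, so $H(T_nY_n\bmod\ck)\le H(\sigma\bmod\ck)\le2\Delta$. The map $y\mapsto T_ny\bmod\ck$ has rank $\dim\Xi-\dim\Xi_n$. The entropy of $Y_n$ is at most the entropy of its image plus the dimension of the kernel. Therefore,
\begin{align}
\dim\Xi-\dim\Xi_n\le\log|\mathcal{Y}_n|-H(Y_n)+2\Delta.\label{eq:e2}
\end{align}

Third, for any set $\cj$ of orders,
\begin{align}
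H(\sigma_\cj|\sigma_{\bar\cj})=H(\sigma)-H(\sigma_{\bar\cj})
&\ge H(\sigma+U)-H\big((\sigma+U)_{\bar\cj}\big)-2\Delta\\
&\ge H(U_\cj|U_{\bar\cj})-2\Delta,
\end{align}
where the last step conditions on $\sigma$. Now $H(U_\cj|U_{\bar\cj})=\log|\ck\cap\cg_\cj|=\log|\cg_\cj|-\dim\Xi|_\cj$. Hence,
\begin{align}
\log|\cg_\cj|-H(\sigma_\cj|\sigma_{\bar\cj})\le\dim\Xi|_\cj+2\Delta.\label{eq:e3}
\end{align}

Take $\cj=\{\pi_1,\ldots,\pi_t\}$ as in Lemma~\ref{lem:info}. It is independent of $\omega$, and so of $\Xi$. For every $n\in B$, we have $\dim\Xi|_\cj\le\dim\Xi-\dim\Xi_n+\sum_{i}\dim\Xi_n|_{\pi_i}$. With \eqref{eq:e2} and \eqref{eq:e3}, this gives
\begin{align}
\log|\cg_\cj|-H(\sigma_\cj|\sigma_{\bar\cj})\le\log|\mathcal{Y}_n|-H(Y_n)+4\Delta+\sum_{i=1}^t\dim\Xi_n|_{\pi_i}.\label{eq:comb}
\end{align}

We average \eqref{eq:comb} over $n\in B$, over $\cj$ and over $\omega$. The left side becomes $\Ex\,\iota_B(\cj)$. The mean of $\log|\mathcal{Y}_n|-H(Y_n)$ is $I(Y_n;A_n|W)\le\tau L$. By \eqref{eq:e1}, \eqref{eq:delta} and Lemma~\ref{lem:info},
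\begin{align}
\Ex\dim\Xi\le\psi(B)+2\Ex\Delta\le23P\tau L.
\end{align}
Using Lemma~\ref{lem:alg} and $|B|\ge b$ for the last term of \eqref{eq:comb}, we obtain
\begin{align}
\Ex\,\iota_B(\cj)\le\tau L\Big(1+\frac{44P}{t}+\frac{23\,t\,mP^4}{b}\Big).
\end{align}
We compare this with \eqref{eq:info}, and use $mP^3/b\le\nu^{-1/6}$, to get
\begin{align}
1-\frac1\nu\le\tau\Big(1+\frac{45P}{t}+23\,tP\nu^{-1/6}\Big)\le\tau\Big(1+\frac{c'P}{\log\nu}\Big),
\end{align}
for an absolute constant $c'$. All but at most $2\nu^{3/4}$ servers have $D_n\ge\tau$. Therefore,
\begin{align}
\sum_{n\in E}D_n\ge\frac{(\nu-2\nu^{3/4})(1-1/\nu)}{1+c'P/\log\nu}\ge\frac{\nu}{1+cP/\log\nu},
\end{align}
for a suitable absolute constant $c$. This proves \eqref{eq:gen} and completes the proof.

\end{document}
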